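# FINITENESS AND ENDPOINT BEHAVIOR OF EDGES IN AREA-TYPE DENOISING ALONG ANALYTIC CONTOURS OF NONZERO CONTRAST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which part of a contour survives when a planar image is denoised with the potential $\sqrt{1+t^2}$, or with a convex potential having a similar analytic expansion at infinity. The contour is assumed to be analytic, and the datum to be analytic on each side of it with nonvanishing contrast. For every value of the regularization parameter, we prove that the minimizer jumps on a locally finite union of arcs of the contour. At distance $\sigma$ from the end of an arc, the jump is asymptotic to $\sigma/\log(1/\sigma)$ times an explicit constant, or to $c\sigma^k$ with an integer $k\ge2$, or, in a degenerate case, is comparable to $\sigma$. For data that are only $C^\infty$ on each side, any open subset of a closed contour can be the jump set.

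**Key words.** image processing, edges, linear growth, free boundary problems, complex characteristics

**AMS subject classifications.** 35R35, 49N60, 49Q20, 94A08

## 1. Introduction

A variational denoising method replaces an observed image $p$ by the minimizer $f$ of an energy with two terms: the distance to $p$, and a penalty $\int\phi(|Df|)$. Aubert and Vese [3] selected $\phi$ with the aim of obtaining smooth regions divided by sharp edges. This led them to convex potentials of linear growth, and in particular to $\sqrt{1+t^2}$. Their regularity theorem, however, concerns Lipschitz data, for which the minimizer has no edge.

It is now known that such models create no new edges [5]. This does not say what becomes of an edge of $p$. Part of it may be smoothed out, and the remainder could a priori break into infinitely many fragments.

We show that this fragmentation does not happen along an analytic contour of a piecewise analytic datum with nonzero contrast, and we determine the possible rates at which a surviving edge fades out. The main idea is to exchange the roles of the gray level and of the distance to the contour. An edge then becomes the zero set of a solution of a quasilinear two-phase problem, and its ends become branch points. We attach a holomorphic function to each phase. Up to controlled errors, a combination of the two has real boundary values, positive where the edge survives and negative where it is smoothed out.

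Section 2 contains the assumptions, the main theorem, and a discussion of earlier work. Section 3 introduces the two-phase problem, and section 4 studies its blow-ups. The holomorphic functions are constructed in section 5 and used in section 6. Section 7 treats a degenerate case and completes the proof. Section 8 gives two examples.

## 2. Description of the model. Assumptions. Main result

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $p\in L^\infty(\Omega)$, and $\lambda>0$. We denote by $f$ the unique minimizer in $BV(\Omega)$ of

$$J(f)=\int_\Omega\phi(|Df|)+\frac\lambda2\int_\Omega(f-p)^2. \tag{2.1}$$

The first term includes the singular mass $|D^sf|(\Omega)$. By truncation, $f$ is bounded.

**Hypotheses.**

(H1) The function $\phi\in C^\infty(\mathbb R)$ is even, and $\phi''>0$.

(H2) For large $t$ we have $\phi(t)=t\Psi(t^{-2})$, where $\Psi$ is analytic near $0$, $\Psi(0)=1$, and $\Psi'(0)=1/2$.

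(H3) $\Gamma\subset\Omega$ is a connected embedded analytic curve, either closed or an open arc. Near each point of $\Gamma$, the datum agrees on the two sides with functions $p^+$ and $p^-$ that are analytic in a full neighborhood of the point. Moreover, $p^+>p^-$ on $\Gamma$.

The potential $\sqrt{1+t^2}$ satisfies (H1) and (H2). Other positive values of $\Psi(0)$ and $\Psi'(0)$ reduce to these by rescaling. Hypothesis (H3) is preserved when any band-limited noise is added to $p$.

Let $\gamma(s)$ parametrize $\Gamma$ by arclength, let $n$ be the unit normal pointing to the $+$ side, and write $\gamma''=\kappa n$. A point of $\Gamma$ is an *edge point* if the one-sided limits of $f$ differ there. It is *regular* if $f$ is $C^1$ in a neighborhood of it. The remaining points are *critical*.

**THEOREM 2.1.** *Assume* (H1)–(H3).

i) *The one-sided limits $f^\pm(s)$ exist at every point of $\Gamma$ and are locally Lipschitz, and $j=f^+-f^-\ge0$.*

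ii) *Either all points of $\Gamma$ are critical, or the critical points have no accumulation point in $\Gamma$. In both cases, a compact subset of $\Gamma$ meets only finitely many components of $\{j>0\}$.*

iii) *Let $\gamma(s_0)\in\Gamma$ be an endpoint of such a component, and let $t_0=f^+(s_0)=f^-(s_0)$. Then the numbers*

$$\lambda_+=\lambda(p^+(s_0)-t_0)-\kappa(s_0),\qquad \lambda_-=\lambda(t_0-p^-(s_0))+\kappa(s_0)$$

*are nonnegative. Let $\sigma=|s-s_0|\to0$ along the component. If $\lambda_+\lambda_-=0$, then $c\sigma\le j(s)\le C\sigma$ with $c>0$. If $\lambda_+\lambda_->0$, then $f^+$ and $f^-$ have a common derivative $f_0'$ at $s_0$, and either*

$$j(s)\sim\pi\,(1+f_0'^{\,2})\,\frac{(\lambda_++\lambda_-)^2}{\lambda_+^2+\lambda_-^2}\,\frac{\sigma}{\log(1/\sigma)}, \tag{2.2}$$

*or $j(s)\sim c\sigma^k$ for some $c>0$ and some integer $k\ge2$.*

**COROLLARY 2.2.** *Assume* (H1) *and* (H2)*, and let $p$ be smooth outside finitely many disjoint closed curves satisfying* (H3)*. Then $f$ is smooth outside these curves, $f\in SBV(\Omega)$, and its jump set is a finite union of analytic arcs and closed curves.*

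We do not treat corners, junctions, or points of zero contrast. We show that (2.2) occurs, but we do not construct examples of the other rates.

The inclusion of the jump set of $f$ in that of $p$, up to a set of zero length, is due to Caselles, Chambolle, and Novaga [5]. Valkonen [21] and Chambolle and Łasica [6] extended it to many regularizers, and [5], [6] also bound the size of the jump. These results do not describe the topology of the jump set or its endpoints. Part i) is related to Simon's theorem [19] on the trace of a minimal graph that misses its boundary values.

The equation of section 3 is a quasilinear version of the two-phase membrane problem, with coefficients that may vanish. For the Laplacian with positive coefficients, Shahgholian and Weiss [18] and Shahgholian, Uraltseva, and Weiss [17] proved that the free boundary consists of two $C^1$ graphs near a branch point. Our Lemma 3.3 and section 4 adapt their arguments.

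Complex analysis was used to describe planar free boundaries by Lewy [14] and Sakai [16]. More recently, De Philippis, Spolaor, and Velichkov [7] and Ferreri, Spolaor, and Velichkov [8] studied the branch points of planar thin obstacle and Bernoulli problems. Section 5 builds on Lewy's method of complex characteristics [12], [13]. What we add to that method is a quantitative comparison for boundary conditions that are not analytic.

## 3. Change of unknown. Reduction to a two-phase problem

Let $\mathcal E=\{(\mathbf x,t):t<f(\mathbf x)\}$. By (H1) and (H2), the function $\mathcal A(\xi,\tau)=|\tau|\phi(|\xi|/|\tau|)$ extends to a norm on $\mathbb R^3$. This norm is smooth away from $0$ and elliptic: its Hessian is positive in nonradial directions.

Among its compact perturbations in $\Omega\times\mathbb R$, the set $\mathcal E$ minimizes

$$\int_{\partial^*\mathcal E}\mathcal A(\nu)\,d\mathcal H^2+\lambda\int_{\mathcal E}(t-p). \tag{3.1}$$

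Indeed, rearranging a competitor vertically into a subgraph increases neither term (compare [10, Chap. 14]).

We use the following theorem [2], [4]; see [15] for the area. *In $\mathbb R^3$, a local minimizer of a smooth elliptic perimeter plus a volume term with locally bounded density has an embedded $C^{1,\alpha}$ boundary.* Let $\Sigma=\partial\mathcal E$. Its local graph functions solve elliptic equations with bounded right-hand sides, so they belong to $W^{2,k}$ for every finite $k$.

Near $\Gamma$ we use the coordinates $\mathbf x=\gamma(s)+d\,n(s)$. Suppose that the inner normal of $\mathcal E$ at some point above $\Gamma$ is $(n,0)$. Then locally $\mathcal E=\{d>u(X)\}$, where $X=(s,t)$. Since $\mathcal E$ is a subgraph, $u_t\ge0$. With $m=1-\kappa u$, the surface energy has the analytic density

$$W=\sqrt{m^2+u_s^2}\;\Psi\Big(\frac{m^2u_t^2}{m^2+u_s^2}\Big)=m+\frac{u_s^2}{2m}+\frac{mu_t^2}2+O(|Du|^4).$$

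In the phases $\Omega_\pm=\{\pm u>0\}$, the Euler equation is $\operatorname{div}W_{Du}-W_u=\lambda m(p^\pm(s,u)-t)$. Since $D^2u=0$ a.e. on $\{u=0\}$, we obtain

$$\mathcal Lu:=a^{ij}(X,u,Du)u_{ij}=b_+(X,u,Du)\chi_{\Omega_+}+b_-(X,u,Du)\chi_{\Omega_-}. \tag{3.2}$$

The coefficients are analytic. With $\beta_\pm(X)=\lambda(p^\pm(s)-t)-\kappa(s)$, they satisfy

$$a^{ij}=\delta^{ij}+O(|u|+|Du|^2),\qquad b_\pm=\beta_\pm+O(|u|+|Du|^2). \tag{3.3}$$

We always work in a neighborhood where $\operatorname{tr}a<4$ and $b_+>b_-$. Variations of one sign give

$$\beta_-\le0\le\beta_+\quad\text{a.e. on }\{u=0\}. \tag{3.4}$$

**LEMMA 3.1.** *Above an open set where $p$ is smooth, $\Sigma$ has no vertical tangent plane, and $f$ is smooth. If a tangent plane above $\Gamma$ is vertical, the inner normal there is $(n,0)$.*

*Proof.* At any other vertical tangency, write $\mathcal E=\{\eta>v(\sigma,t)\}$, where $(\sigma,\eta)$ are planar coordinates chosen as follows. Where $p$ is smooth, they are Cartesian. If $\Sigma$ is transversal to $\Gamma\times\mathbb R$, they are $(d,\pm s)$. If the inner normal is $(-n,0)$, they are $(s,-d)$. In this last case, the argument for (3.4) gives two incompatible inequalities, so $\{v=0\}$ is negligible.

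In all three cases $v$ solves $\mathcal Nv=\lambda\rho(\sigma,v)(p(\sigma,v)-t)$ a.e. Here $\rho>0$ is the Jacobian, and $\mathcal N$ is a smooth elliptic operator in divergence form that does not depend on $t$. Moreover,

$$p(\sigma,\eta')-p(\sigma,\eta)\le C(\eta'-\eta)\quad\text{for }\eta'\ge\eta.$$

Taking difference quotients, we find that $v_t\ge0$ satisfies $\mathcal N'v_t-Cv_t\le-\lambda\rho$ weakly, where $\mathcal N'$ is the linearized operator. Thus $v_t$ cannot vanish identically. The weak Harnack inequality [9, Thm. 8.18] gives $v_t>0$, which contradicts verticality. The smoothness of $f$ follows from Schauder theory. □

**LEMMA 3.2.** *Near a point $X_*$ with $u(X_*)=|Du(X_*)|=0$, the function $u$ is $C^{1,1}$.*

*Proof.* We first claim that, for zeros $X_0$ of $u$ near $X_*$,

$$\sup_{B_r(X_0)}|u|\le Cr^2\quad\text{whenever }|Du(X_0)|\le r\le r_0.$$

Otherwise there are zeros $X_k\to X_*$ and radii $r_k\ge|Du(X_k)|$ for which $r_k^{-2}\sup_{B_{r_k}(X_k)}|u|\to\infty$. We may assume that $r_k$ maximizes this quotient on $[r_k,r_0]$. Normalize $u(X_k+r_k\,\cdot)$ to have supremum norm $1$ on $B_1$. A subsequence converges in $C^1_{\rm loc}$ to a nonzero harmonic function of at most quadratic growth, vanishing at $0$ with its gradient. The limit is a harmonic quadratic form that is nondecreasing in $t$. It must therefore be zero, a contradiction.

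Now let $u(X)\ne0$, let $X_0$ be a nearest zero, and put $r=\max(|X-X_0|,|Du(X_0)|)$. The function $r^{-2}u(X_0+r\,\cdot)$ is bounded in $C^{1,1/2}(B_3)$. If $|X-X_0|/r$ is small, its gradient at $0$ has length $1$, and Lemma A.1 bounds $D^2u(X)$. Otherwise the interior Schauder estimate does. □

From now on $\mathcal L$ is regarded as a linear operator. Differentiating (3.2) gives

$$\mathcal L(Du)=D\beta_\pm+O(|u|+|Du|)\quad\text{in }\Omega_\pm. \tag{3.5}$$

**LEMMA 3.3.** *Let $v=\xi\cdot Du-\theta|u|$, with $\xi\in\mathbb R^2$ and $\theta\ge0$. Suppose that $\mathcal Lv\le-c<0$ in $B_\rho(X_0)\cap\{u\neq0\}$ and that $v>-c\rho^2/8$ on $\partial B_\rho(X_0)$. Then $v(X_0)\ge0$.*

*Proof.* Otherwise $v+c|X-X_0|^2/8$ has a negative interior minimum. It is a strict supersolution in both phases, so $u=0$ at the minimum point. There $\xi\cdot Du<0$, so Lemma A.1 applies.

Let $\nu=Du/|Du|$. Across $\{u=0\}$, the Hessian of $u$ jumps by $\omega\,\nu\otimes\nu$, where $\omega=(b_+-b_-)/a(\nu,\nu)>0$. Hence $\partial_\nu v$ jumps by $\omega\,\xi\cdot\nu-2\theta|Du|<0$. This is impossible at a minimum. □

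*Proof of Theorem 2.1* i). Near a point $X_*$ as in Lemma 3.2, formula (3.5) gives $\mathcal Lu_t\le-\lambda/2$ and $|\mathcal Lu_s|\le C$ in the phases. Since $u_t\ge0$, Lemma 3.3 applies to $Nu_t\pm u_s$ for large $N$. Thus, near $X_*$,

$$|u_s|\le Nu_t. \tag{3.6}$$

The fiber of $\Sigma$ above $\gamma(s_0)$ is a compact interval, possibly a point. If it carries no vertical tangent plane, then $s_0$ is regular. Otherwise $s_0$ is not regular, and by Lemma 3.1 the surface is a graph $d=u(s,t)$ near the whole fiber, with $u=|Du|=0$ on the fiber. By (3.6),

$$\Omega_+=\{t>f^+(s)\},\qquad\Omega_-=\{t<f^-(s)\},$$

where $f^-\le f^+$ are Lipschitz. The identity $d=u(s,f)$ off $\Gamma$ shows that they are the one-sided limits of $f$. □

The critical points therefore correspond exactly to the points of $\partial\Omega_+\cap\partial\Omega_-$ where $Du=0$. They form a closed subset of $\Gamma$.

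## 4. Blow-up at a critical point

We place a critical point at $X=0$, so that $\lambda_\pm=\pm\beta_\pm(0)$ and $\lambda_++\lambda_->0$. A *blow-up* is a $C^1_{\rm loc}$ limit of $u_r=r^{-2}u(r\,\cdot)$ along a sequence $r\to0$. We write $[\,\cdot\,]_\pm$ for positive and negative parts.

Comparison with $c|X-X_0|^2/8$ in $\Omega_+$ gives the usual nondegeneracy property:

$$X_0\in\overline{\Omega_+}\ \text{ and }\ \mathcal Lu\ge c>0\text{ in }\Omega_+\cap B_r(X_0)\quad\Longrightarrow\quad\sup_{B_r(X_0)}u\ge cr^2/8. \tag{4.1}$$

The same holds for $-u$.

**LEMMA 4.1.** *We have $\lambda_\pm\ge0$. Every blow-up has the form*

$$\tfrac12\lambda_+[X\cdot e]_+^2-\tfrac12\lambda_-[X\cdot e]_-^2, \tag{4.2}$$

*where $e$ is a unit vector with positive $t$-component.*

*Proof.* A blow-up $v$ satisfies (3.6) and $\Delta v=\lambda_+\chi_{\{v>0\}}-\lambda_-\chi_{\{v<0\}}$.

Suppose first that $v$ is homogeneous of degree two. By (3.6), each nonempty phase is a single sector, and $v$ is a quadratic form there. The opening is therefore at most $\pi$. If it were smaller, the gradient would be nonzero on both sides, and the other phase would fill a sector of opening larger than $\pi$. Hence each nonempty phase is a half-plane, and its coefficient $\lambda_\pm$ is positive. Conversely, by (4.1), a phase with a positive coefficient is nonempty. Thus $v$ has the form (4.2) with $[\lambda_\pm]_+$ in place of $\lambda_\pm$.

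For a general blow-up, consider the Weiss energy [22]

$$\mathcal W(\rho)=\int_{B_1}\big(|Dv_\rho|^2+2\lambda_+[v_\rho]_++2\lambda_-[v_\rho]_-\big)-2\int_{\partial B_1}v_\rho^2 .$$

Whatever the signs of $\lambda_\pm$, integration by parts gives

$$\rho\,\mathcal W'(\rho)=2\int_{\partial B_1}(X\cdot Dv_\rho-2v_\rho)^2.$$

The limits of $v_\rho$ as $\rho\to0$ and $\rho\to\infty$ are thus homogeneous blow-ups of $u$. They differ by a rotation, so $\mathcal W$ is constant and $v$ is homogeneous.

Finally, suppose that $\lambda_+<0$. By (4.1) for $-u$, we have $u_r\ge0$ on compact subsets of $\{X\cdot e>0\}$ along the sequence. By (3.4), $u_r>0$ a.e. there. Then $\Delta v=\lambda_+\ne0$ in a half-plane where $v=0$, which is absurd. The case $\lambda_-<0$ is symmetric. □

Until the end of section 6 we assume $\lambda_+\lambda_->0$. We choose one blow-up and orthonormal coordinates $(x,y)$ in which $e=(0,1)$. The symbol $\varepsilon(r)$ denotes a nondecreasing function tending to $0$ with $r$. It may change from line to line.

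**PROPOSITION 4.2.** *Near $0$ we have $|u_x|\le\varepsilon(|X|)u_y$ and*

$$\Omega_+=\{y>g_+(x)\},\qquad\Omega_-=\{y<g_-(x)\},\qquad g_-\le g_+,\qquad g_\pm(0)=0.$$

*As $X\to0$ in $\Omega_\pm$, we have $D^2u\to\pm\lambda_\pm\,e\otimes e$. The function $q(x)=u_y(x,g_\pm(x))\ge0$ does not depend on the sign, and*

$$q\,(g_+-g_-)=0,\qquad |g_\pm'(x)|+|q'(x)|\le\varepsilon(|x|)\ \text{ a.e.}$$

*Proof.* Fix $N$, and let $v=\partial_yu_r\pm N\partial_xu_r-|u_r|$. Along the chosen sequence, $v\ge-o(1)$ in $B_1$ by (4.2). By (3.5), the rescaled operator applied to $v$ is at most $-\frac12\min\lambda_\pm$ in the phases. The rescaled Lemma 3.3 gives $v\ge0$ in $B_{1/2}$. Since $N$ is arbitrary, this proves the assertions on $u_x$ and $g_\pm$. It also gives $u_y>0$ in the phases.

Let $X_k\to0$ in $\Omega_+$, and put

$$r_k=|Du(X_k)|,\qquad v_k=r_k^{-2}\big(u(X_k+r_k\,\cdot)-u(X_k)\big).$$

These functions are bounded in $C^{1,1}(B_1)$, and $|Dv_k(0)|=1$. By Lemma A.1 they are bounded in $C^{2,1/2}$ on a fixed truncated cone $B_\delta\cap\{y>|x|\}$. As $\partial_xv_k\to0$ uniformly, we get $Du_x(X_k)\to0$. The equation then gives $u_{yy}(X_k)\to\lambda_+$. The other phase is treated in the same way.

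Where $g_+>g_-$, the gradient vanishes on both graphs. The bound on $q'$ follows by differentiating $u_y(x,g_+(x)+\delta)$ and letting $\delta\to0$. □

Put $\mu_\pm=1/\lambda_\pm$ and

$$h=g_+-g_--(\mu_++\mu_-)q. \tag{4.3}$$

This function is positive at edge points, negative at regular points, and zero at critical points. Moreover, $(\mu_++\mu_-)q=[h]_-$. It remains to study the zeros of $h$.

## 5. Holomorphic continuation of the free boundaries

For a zero $a$ of $h$ near $0$, and constants $A$ and $r_1$ to be chosen, set

$$I_a(x)=\Big|\int_a^xq\Big|,\qquad E_a=A(q+I_a),\qquad c_a(x)=x+iE_a(x),$$

$$U_a=\{w\in\mathbb C:\ |w|<r_1,\ \operatorname{Im}w>E_a(\operatorname{Re}w)\}.$$

Then $c_a(a)=a$ and $|E_a'(x)|\le\varepsilon(|x|+|a|)$.

**PROPOSITION 5.1.** *Write $g=g_+$ and $\mu=\mu_+$. There are $A,r_1>0$ such that, for every sufficiently small zero $a$ of $h$, there is a holomorphic function $G_a$ on $U_a$ with $|G_a'(w)|\le\varepsilon(|w|+|a|)$ and*

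$$|G_a(c_a(x))-(g-\mu q)(x)|\le\varepsilon(|x|+|a|)\,q(x)+CI_a(x). \tag{5.1}$$

*The bounds are uniform in $a$. For $a=0$ and $x\to0$,*

$$\operatorname{Im}\int_0^{c_0(x)}G_0\,dw=(g-\mu q)E_0+\tfrac12\mu^2q^2+o(q^2)+O(x^2q+|x|I_0). \tag{5.2}$$

*Proof. Step 1: characteristic form.* Let $\rho_1,\rho_2$ be the roots of $a^{11}\rho^2-2a^{12}\rho+a^{22}=0$, with values $-i$ and $i$ at the origin. Near $0$ in the space of $Z=(x,y,u,q_1,q_2)\in\mathbb C^5$, consider the holomorphic forms

$$\begin{aligned}
\omega_1&=dy-\rho_2\,dx,&\omega_2&=dq_1+\rho_1\,dq_2-(b_+/a^{11})\,dx,\\
\omega_3&=dy-\rho_1\,dx,&\omega_4&=dq_1+\rho_2\,dq_2-(b_+/a^{11})\,dx,\\
\omega_5&=du-q_1\,dx-q_2\,dy.
\end{aligned}$$

They are linearly independent.

The metric $a^{22}dx^2-2a^{12}dx\,dy+a^{11}dy^2$, evaluated along $u$, is Lipschitz near $0$. It therefore has a $C^{1,\alpha}$ isothermal coordinate $z=x+iy+o(|X|)$, which is smooth in $\Omega_+$. Let $D$ be the image of $\{|x|<r,\ g(x)<y<r\}$, for a small fixed $r$. Any two points of $D$ are joined in $D$ by a path of length at most a fixed multiple of their distance.

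The map $Z=(x,y,u,u_x,u_y)$ is Lipschitz on $D$, and (3.2) gives

$$\omega_1(Z_{\bar z})=\omega_2(Z_{\bar z})=0,\qquad\omega_3(Z_z)=\omega_4(Z_z)=\omega_5(Z_z)=0. \tag{5.3}$$

*Step 2: complexification.* Differentiating (5.3) yields $Z_{z\bar z}=\mathcal B(Z)(Z_z,Z_{\bar z})$, where $\mathcal B(Z)$ is bilinear and holomorphic in $Z$. The bounded functions $V=(Z,Z_z)$ and $V^*=Z_{\bar z}$ thus solve a system

$$V_{\bar z}=\mathcal F(V,V^*),\qquad V^*_z=\mathcal G(V,V^*)$$

with holomorphic right-hand sides.

Let $T$ be the solid Cauchy transform on $D$, and $\bar T$ its conjugate, so that $\partial_{\bar z}T=\partial_z\bar T=\mathrm{id}$. Then

$$V=\varphi(z)+T\mathcal F,\qquad V^*=\varphi^*(\bar z)+\bar T\mathcal G,$$

where $\varphi$ and $\varphi^*$ are bounded and holomorphic on $D$ and $D^*=\{\bar z:z\in D\}$, respectively. The $Z$-component of $\varphi$ is $O(r)$.

For $H$ bounded and holomorphic on $D\times D^*$, put $H_0(z)=H(z,\bar z)$ and

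$$\mathbf TH=TH_0(z)+\int_{\bar z}^{\zeta}H(z,\zeta')\,d\zeta',\qquad \bar{\mathbf T}H=\bar TH_0(\bar\zeta)+\int_{\bar\zeta}^zH(z',\zeta)\,dz'.$$

The antiholomorphic derivatives cancel, so both functions are holomorphic in $(z,\zeta)$. They are bounded by $Cr\|H\|_\infty$. For small $r$, the contraction principle therefore solves

$$\mathbf V=\varphi(z)+\mathbf T\mathcal F(\mathbf V,\mathbf V^*),\qquad\mathbf V^*=\varphi^*(\zeta)+\bar{\mathbf T}\mathcal G(\mathbf V,\mathbf V^*)$$

near $(\varphi,\varphi^*)$. By uniqueness for the same contraction in $L^\infty(D)$, the solution equals $(V,V^*)$ on $\zeta=\bar z$.

Holomorphic identities that hold on $\zeta=\bar z$ hold everywhere. Hence $Z$ has a holomorphic extension $\mathbf Z(z,\zeta)$ to $D\times D^*$, with $\mathbf Z_z$, $\mathbf Z_\zeta$, and $\mathbf Z_{z\zeta}$ bounded. It satisfies (5.3) with $\zeta$ in place of $\bar z$.

*Step 3: an auxiliary problem with zero Cauchy data.* Write

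$$(\omega_1,\omega_2)=L'-\eta',\qquad(\omega_3,\omega_4,\omega_5)=L''-\eta'',$$

where $L',L''$ have constant coefficients and $\eta',\eta''$ vanish at $Z=0$. As a linear map,

$$L'Z=(y-ix,\ q_1-iq_2-\lambda_+x).$$

Since $\lambda_+\neq0$, it is invertible on $\Pi=\{u=q_1=q_2=0\}$. Thus $\Pi=\{L''Z=\mathcal RL'Z\}$ for some matrix $\mathcal R$.

Let $z(x)\in\partial D$ correspond to $(x,g(x))$, and put $z_a=z(a)$. Then $Z(z_a)\in\Pi$. We seek a holomorphic map $Y$ on $D\times D$ such that

$$\begin{aligned}
L'Y(z,\zeta)&=L'\mathbf Z(z,\bar z_a)+\int_{z_a}^\zeta\eta'(Y_\zeta)(z,\zeta')\,d\zeta',\\
L''Y(z,\zeta)&=\mathcal RL'Y(\zeta,\zeta)+\int_\zeta^z\eta''(Y_z)(z',\zeta)\,dz'.
\end{aligned} \tag{5.4}$$

Substitute the first line into the second. Consider maps with $Y(z_a,z_a)=Z(z_a)$ and $\|DY\|_\infty\le K$, for a large fixed $K$. No derivative is lost in (5.4), because

$$\partial_z\int_{z_a}^\zeta\eta'(Y_\zeta)\,d\zeta'=\big[\eta'(Y_z)\big]_{z_a}^\zeta+\int_{z_a}^\zeta d\eta'(Y_z,Y_\zeta)\,d\zeta',$$

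and similarly for $\eta''$. The integral terms thus have derivatives of size $O(|z|+|\zeta|+|a|)$. As maps of $Y$, they have Lipschitz constant $O(r)$ for the norm $\|DY\|_\infty$. For small $r$, the contraction principle gives a solution, with bounds uniform in $a$.

By the second line of (5.4), $Y(z,z)=(\tilde x(z),\tilde y(z),0,0,0)$. By the first,

$$L'\frac d{dz}Y(z,z)=L'Z_z(z)+O(|z|+|a|).$$

Proposition 4.2 gives $L'Z_z\to(-i,-\lambda_+)$ as $z\to0$. Therefore

$$|\tilde x'(z)-1|+|\tilde y'(z)|\le\varepsilon(|z|+|a|). \tag{5.5}$$

*Step 4: comparison on the boundary.* Let $\eta$ be a smooth one-form vanishing at $0$. Let $\Gamma_1,\Gamma_2$ be uniformly Lipschitz paths in $B_\varrho$, defined on the same interval. Stokes' formula on the ruled surface between them gives

$$\Big|\int_{\Gamma_1}\eta-\int_{\Gamma_2}\eta\Big|\le C\int|\Gamma_1-\Gamma_2|+C\varrho\sum_{\rm endpoints}|\Gamma_1-\Gamma_2|. \tag{5.6}$$

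Fix $x>a$; the case $x<a$ is identical. Put $\varrho=|x|+|a|$. On the triangle $a\le\tau\le\sigma\le x$, we compare

$$P(\sigma,\tau)=\mathbf Z\big(z(\sigma),\overline{z(\tau)}\big)\quad\text{and}\quad\tilde P(\sigma,\tau)=Y(z(\sigma),z(\tau)).$$

By (5.6), the integrated characteristic equations pass to the boundary. Both maps satisfy (5.4) in the real variables $(\sigma,\tau)$, with the same first term on the right of the first line. For $P$ there is an additional error $O(q(\tau))$ in the second line, since $\operatorname{dist}(P(\tau,\tau),\Pi)\le Cq(\tau)$.

Let $\delta(\tau)=\max_{\tau\le\sigma\le x}|P-\tilde P|(\sigma,\tau)$. Applying (5.6) to each line, we get

$$|L'(P-\tilde P)(\sigma,\tau)|\le C\varrho\big(\delta(\tau)+\delta(a)\big)+C\int_a^\tau\delta,$$

$$\delta(\tau)\le Cq(\tau)+C\varrho\big(\delta(\tau)+\delta(a)\big)+C\int_a^\tau\delta .$$

For small $r$, the second inequality gives $\delta(a)=0$, and then $\delta\le C(q+I_a)$ by Gronwall's lemma. The first now gives

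$$|L'(P-\tilde P)(x,x)|\le C(\varrho q(x)+I_a(x)).$$

With $q_1=u_x(x,g(x))=-g'q$, this reads

$$(\tilde x,\tilde y)(z(x))=\big(x-\mu q_1+i\mu q,\ \ g-\mu q-i\mu q_1\big)+O(\varrho q+I_a). \tag{5.7}$$

*Step 5: definition of $G_a$.* By (5.5), $\tilde x$ is bi-Lipschitz on $D$. Choose $A$ so that $|\tilde x(z(x))-x|\le E_a(x)/2$. This choice is independent of small $r$, so we may also assume that $E_a$ has small Lipschitz constant.

The image of the lower side of $D$ then lies on or below the graph of $E_a$. The images of the other sides avoid $B_{r/2}$. For $r_1=r/4$, the connected set $U_a$ misses $\tilde x(\partial D)$ and contains $\tilde x(ir/8)$. Hence $U_a\subset\tilde x(D)$.

Set $G_a=\tilde y\circ\tilde x^{-1}$. The point $c_a(x)$ is joined to $\tilde x(z(x))$ in $\tilde x(\overline D)$ by a path of length $O(E_a(x))$. Thus (5.5) and (5.7) give (5.1).

Finally, let $a=0$. Along the explicit curve on the right of (5.7), the relation $q_1\,dx=-q\,dg$ gives

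$$\operatorname{Im}(\tilde y\,d\tilde x)=d\big(\mu gq-\tfrac12\mu^2(q^2-q_1^2)\big).$$

By (5.6), replacing this curve with the true one changes the integral from $0$ to $x$ by $O(x^2q+|x|I_0)$. The remaining path to $c_0(x)$ contributes

$$(g-\mu q)(E_0-\mu q)+o(E_0^2)+O(x^2q+|x|I_0)$$

to the imaginary part. Since $q_1=o(q)$ and $I_0^2\le|x|I_0$, the sum is (5.2). □

Apply the proposition also to $-u(x,-y)$, with the same $A$ and $r_1$, and add the two functions. We obtain holomorphic functions $F_a$ on $U_a$ with $F_a(a)=0$, $|F_a'(w)|\le\varepsilon(|w|+|a|)$, and

$$|F_a(c_a(x))-h(x)|\le\varepsilon(|x|+|a|)\,q(x)+CI_a(x). \tag{5.8}$$

Put

$$b=\frac{\mu_+^2+\mu_-^2}{(\mu_++\mu_-)^2}=\frac{\lambda_+^2+\lambda_-^2}{(\lambda_++\lambda_-)^2}.$$

The primitive $\Phi(w)=\int_0^wF_0$ satisfies

$$\operatorname{Im}\Phi(c_0(x))=hE_0+\big(\tfrac b2+o(1)\big)[h]_-^2+O(x^2q+|x|I_0). \tag{5.9}$$

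## 6. Isolation of the critical points. Asymptotics

The following estimate drives this section. It matters that its constant does not depend on the weight.

**LEMMA 6.1.** *Let $|a|+r$ be small, and let $\chi\ge0$ be a smooth, radially nonincreasing cutoff supported in $B_r(a)$. Let $\Theta$ be holomorphic in $U_a$ and continuous on $\overline{U_a}\cap B_r(a)\setminus\{a\}$. Suppose that, in $B_r(a)$:*

- *$|\arg\Theta(c_a(x))|\le1/10$;*
- *$|\Theta(c_a(x))|$ does not increase as $x$ moves away from $a$;*
- *$\Theta F_a^2$ and $\Theta(c_a)h^2$ are bounded.*

*Then, with $C$ independent of $\Theta$,*

$$\int(\chi|\Theta|)(c_a(x))\,h(x)^2\,dx\le C\int_{U_a}|\Theta|\,|F_a|^2\,|D\chi|. \tag{6.1}$$

*Proof.* Stokes' formula gives

$$\int_{c_a}\chi\Theta F_a^2\,dw=2i\int_{U_a}\Theta F_a^2\,\bar\partial\chi. \tag{6.2}$$

Let $\omega=(\chi|\Theta|)\circ c_a$. By (5.8) and $q\le C|h|$, the real part of the left side is at least $\int\omega\,(h^2/2-CI_a^2)$. Since $\omega$ decreases away from $a$,

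$$\omega(x)^{1/2}I_a(x)\le C\Big|\int_a^x\omega^{1/2}|h|\Big|.$$

Thus $\int\omega I_a^2\le Cr^2\int\omega h^2$, and this term can be absorbed. □

We omit the index $a$ when $a=0$, and we put

$$M(r)^2=r^{-2}\int_{U\cap B_r}|F|^2.$$

Taking $\Theta=1$ in (6.1) gives

$$\|h\|_{L^2(-r,r)}\le Cr^{1/2}M(2r). \tag{6.3}$$

We also need two elementary bounds. Consider the Cauchy integral of a density of unit $L^2$ norm on a bounded piece of a Lipschitz graph. On bounded parts of the parallel graph at height $\delta$, the Cauchy–Schwarz and Young inequalities give

$$L^\infty\text{ norm}\le C\delta^{-1/2},\qquad L^2\text{ norm}\le C\log(2+1/\delta). \tag{6.4}$$

**LEMMA 6.2.** *Suppose that $h$ does not vanish identically near $0$. Then there is an integer $k\ge1$ such that $M(2r)/M(r)\to2^k$. Every sequence $r\to0$ has a subsequence along which*

$$F(rw)/M(r)\to\pm m_kw^k,\qquad h(rx)/M(r)\to\pm m_kx^k. \tag{6.5}$$

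*The convergence is in $L^2$ on bounded sets, the two signs agree, and $m_k^2=(2k+2)/\pi$.*

*Proof.* By (6.3), $M(r)>0$. Suppose that $r_l\to0$ and $M(2r_l)\le CM(r_l)$. Set $F_l=F(r_l\,\cdot)/M(r_l)$, and define $h_l$ likewise.

By (6.1), $h_l$ is bounded in $L^2_{\rm loc}(-2,2)$. By (5.8), it differs from the boundary values of $F_l$ by $o(1)$ in this space. The Cauchy–Pompeiu formula with a cutoff, together with (6.4), shows that $|F_l|^2$ is locally uniformly integrable up to the lower boundary. Hence a subsequence converges, in $L^2$ on each $B_\rho$ with $\rho<2$, to a holomorphic function $F_\infty$ on the upper half-disc.

By Stokes' formula, the distributional boundary value of $F_\infty$ is the weak limit of $h_l$, which is real. By reflection, $F_\infty=\sum d_nw^n$ with real $d_n$. Passing to the limit in (6.2) with $\Theta=1$ gives $\int\chi h_l^2\to\int\chi F_\infty^2$. Thus $h_l$ converges strongly.

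For the limit function,

$$M_\infty(\rho)^2=\pi\sum_n\frac{d_n^2\rho^{2n}}{2n+2},\qquad M_\infty(1)=1.$$

The function $\log M_\infty$ is convex in $\log\rho$, strictly so unless $F_\infty$ is a monomial. Let $N(r)=\log_2(M(2r)/M(r))$. By compactness, for each noninteger $\nu$ and all small $r$,

$$N(r)\le\nu\quad\Longrightarrow\quad N(r/2)\le\nu.$$

Consequently $N(2^{-l})$ has a limit $k\le\infty$. If $k$ is finite, all limit functions are monomials of degree $k$. Comparison with dyadic radii gives the assertions for arbitrary radii. Since $|F(w)|\le C|w|$, we have $k\ge1$.

Suppose that $k=\infty$. Then $M(r)=O(r^n)$ for every $n$. By (6.3) and the Lipschitz bounds, $F$ and $h$ vanish pointwise to infinite order at $0$.

Let $\psi$ map $U$ conformally onto the upper half-plane, with $\psi(0)=0$ and $\psi(ir_1)=\infty$. It is real and monotone along $c_0$. Since $U$ is a Lipschitz domain, $|\psi(w)|\ge c|w|^\beta$ near $0$ for some $\beta$. Lemma 6.1 therefore applies to $\Theta=\psi^{-2n}$, with a fixed cutoff equal to $1$ near $0$. It yields

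$$\int\chi\,h^2\,|\psi\circ c_0|^{-2n}\,dx\le C\delta^{-2n},$$

where $C$ and $\delta>0$ do not depend on $n$. Letting $n\to\infty$ gives $h=0$ near $0$, a contradiction. □

In particular, for a small fixed $r_2$,

$$M(r)=r^{k+o(1)},\qquad M(\rho)\le C(\rho/r)^{k+1/2}M(r)\quad(r\le\rho\le2r_2). \tag{6.6}$$

**PROPOSITION 6.3.** *Either $h$ vanishes near $0$, or $0$ is an isolated zero of $h$.*

*Proof.* Suppose that Lemma 6.2 applies and that there is a sequence of zeros $a\to0$, $a\neq0$. Put $r=|a|$. By (5.8), (6.3), and (6.6),

$$\|F_a\circ c_a\|_{L^2(-\rho,\rho)}\le C\rho^{1/2}(\rho/r)^{k+1/2}M(r)\qquad(r\le\rho\le r_2).$$

We estimate $F_a$ in $B_{3r}$ by applying Cauchy's formula to $F_a(w)(w+ir)^{-k-1}$ on $U_a\cap B_{r_2}$. By (6.4), the boundary part $|x|\le6r$ contributes at most $CrM(r)$ to the $L^2$ norm. A more distant dyadic part $|x|\approx\rho$ contributes $O((r/\rho)^{1/2}M(r))$ pointwise. The outer arc contributes $O(r^{k+1})=o(M(r))$. Hence

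$$\int_{U_a\cap B_{3r}}|F_a|^2\le Cr^2M(r)^2.$$

Now apply Lemma 6.1 with $\Theta=(w-a)^{-2}$. This is allowed because $F_a$ and $h$ are Lipschitz and vanish at $a$. We obtain

$$\int_{|x-a|<r/4}\frac{h(x)^2}{(x-a)^2}\,dx\le\frac{CM(r)^2}r .$$

After rescaling, (6.5) and Fatou's lemma make $x^{2k}/(x\mp1)^2$ integrable near $\pm1$, which is false. □

**PROPOSITION 6.4.** *Suppose that $h>0$ on some interval $(0,\delta)$, and let $x\to0^+$. If $k=1$, then*

$$h(x)\sim\frac{\pi x}{b\log(1/x)}.$$

*If $k\ge2$, then $h(x)\sim cx^k$ with $c>0$.*

*Proof.* We extend $\Phi$ to the strip $0\le y\le E(x)$ by

$$\Phi(x+iy)=\Phi(c_0(x))+i(y-E(x))F(c_0(x)).$$

The extension is Lipschitz, and $|\bar\partial\Phi|\le\varepsilon(|x|)E(x)$ in the strip. By (5.8) and (5.9), on the real axis

$$\operatorname{Im}\Phi(x)=\big(\tfrac b2+o(1)\big)[h]_-^2+O(x^2q+|x|I). \tag{6.7}$$

Define

$$\alpha(r)=\frac1\pi\int_0^\pi\operatorname{Re}\frac{\Phi(re^{i\vartheta})}{(re^{i\vartheta})^{k+1}}\,d\vartheta .$$

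We first relate $\alpha$ to $h$. On $(0,\delta)$ we have $q=I=E=0$, so $F=h$ there. The sign in (6.5) is therefore $+$. By reflection, the convergence is uniform near $w=1$, so $h(r)\sim m_kM(r)$.

By the first bound in (6.4), the functions $\Phi(rw)/(rM(r))$ are uniformly $C^{1/2}$ on bounded parts of the rescaled domains. They converge there uniformly to $m_kw^{k+1}/(k+1)$. The extension to the strip changes them by $o(1)$. Indeed, (6.3) and the small Lipschitz constant of $h$ give $\sup_{|x|\le 2r}|h|^3=o(rM(r)^2)$. Since $M(r)\le Cr$, it follows that $E\,|F\circ c_0|=o(rM(r))$ for $|x|\le2r$. Thus

$$h(r)\sim(k+1)\alpha(r)r^k,\qquad\alpha(r)\sim\frac{m_kM(r)}{(k+1)r^k}=r^{o(1)}. \tag{6.8}$$

Moreover, $\alpha(\theta r)/\alpha(r)\to1$ uniformly for $1\le\theta\le2$.

Apply Stokes' formula to $\Phi w^{-k-2}$ on the half-annulus $r<|w|<2r$, and take imaginary parts. The area term is $o(r^{-k-2}\int_{-2r}^{2r}E^2)$. Using (6.3), (6.7), and (6.8), we find

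$$\pi\big(\alpha(2r)-\alpha(r)\big)=-\frac b2\int_{r<|x|<2r}\frac{[h]_-^2}{x^{k+2}}\,dx+o\big(\alpha(r)^2r^{k-1}\big)+O\big(r\alpha(r)\big). \tag{6.9}$$

If $k\ge2$, this gives $\alpha(2r)/\alpha(r)=1+O(r^{1/2})$. Hence $\alpha$ has a finite positive limit.

If $k=1$, then $h(rx)/(2r\alpha(r))\to x$ in $L^2(-2,2)$. The integral in (6.9) equals $-(4\log2+o(1))\alpha(r)^2$, and $r\alpha=o(\alpha^2)$. Therefore

$$\frac1{\alpha(r)}-\frac1{\alpha(2r)}\longrightarrow\frac{2b\log2}\pi .$$

Summing over dyadic radii gives $\alpha(r)\sim\pi/(2b\log(1/r))$. In both cases (6.8) concludes the proof. □

## 7. The degenerate case. End of the proof

When one coefficient vanishes, the construction of section 5 breaks down. We use instead the identity $\partial_t\beta_\pm=-\lambda$, which comes from the fidelity term.

**PROPOSITION 7.1.** *Let $s=0$ be a critical point with $\lambda_+\lambda_-=0$. On one side of $0$, all nearby points are regular. On the other side, $j(s)\ge c|s|$.*

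*Proof.* By symmetry, assume $\lambda_+=0<\lambda_-$. Let $\ell$ be the linear part of $\beta_+$ at $0$, so that $\ell_t=-\lambda$. By (3.3) and Lemma 3.2,

$$\Delta u=\ell+O(|X|^2)\ \text{ in }\Omega_+,\qquad\Delta[u]_+\ge-C|X|.$$

By Lemma 4.1 and (4.1), each sequence $r\to0$ has a subsequence and a half-plane $H=\{X\cdot e>0\}$ with the following property. Eventually $u_r\ge0$ on each compact subset of $H$, and $u_r<0$ on each compact subset of $-H$.

Suppose that $S_r\ge r^3$ and that the functions $[u]_+(r\,\cdot)/S_r$ are locally bounded. Then a further subsequence converges locally uniformly to a function vanishing outside $H$. This follows from interior estimates in $H$ and from a half-plane barrier near $\partial H$.

*Step 1: cubic growth.* Let $S(r)=\sup_{B_r}[u]_+$, and suppose that $S(r)/r^3$ is unbounded. Call a dyadic radius a *record* if this quotient is at least as large there as at all larger dyadic radii below a fixed $r_0$.

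Along records tending to $0$, the functions $[u]_+(r\,\cdot)/S(r)$ are locally bounded. Their limits are nonnegative, harmonic in $H$, and zero on $\partial H$, so they equal $[X\cdot e]_+$. Hence $S(r/2)\ge S(r)/3$ at every small record, and $r/2$ is again a record. Iteration contradicts $S(r)\le Cr^2$. Thus $S(r)\le Cr^3$.

Every limit $v$ of $r^{-3}[u]_+(r\,\cdot)$ therefore satisfies (3.6) and

$$0\le v\le C|X|^3,\qquad\Delta v=\ell\chi_{\{v>0\}}\text{ in }H,\qquad v=0\text{ outside }H.$$

By (3.4), $\Delta v=\ell$ throughout $H\cap\{\ell<0\}$, so $v>0$ there. This set contains the positive $t$-axis.

*Step 2: homogeneous solutions.* Suppose that a function $v$ with these properties is homogeneous of degree three. By (3.6), $\{v>0\}$ is a sector. In it, $v_t=|X|^2\omega(\vartheta)$ with $\omega\ge0$ and $\omega''+4\omega=-\lambda$.

The opening of the sector is less than $\pi/2$. Otherwise, measuring angles from one of its sides, we would have

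$$-\lambda=\int_0^{\pi/2}(\omega''+4\omega)\sin2\vartheta\,d\vartheta=2\omega(0)+2\omega(\pi/2)\ge0.$$

Since the sector contains $H\cap\{\ell<0\}$, the function $\ell$ is negative on one half-line of $\partial H$. From now on we measure $\vartheta\in[0,\pi]$ from that half-line. We have shown that

$$\ell>0\ \text{ and }\ v=0\qquad\text{for }\pi/2\le\vartheta\le\pi,\ X\ne0. \tag{7.1}$$

*Step 3: every limit satisfies* (7.1). Let $v_\rho=\rho^{-3}v(\rho\,\cdot)$. The energy

$$\int_{B_1}(|Dv_\rho|^2+2\ell v_\rho)-3\int_{\partial B_1}v_\rho^2$$

is bounded, and its derivative is $2\rho^{-1}\int_{\partial B_1}(X\cdot Dv_\rho-3v_\rho)^2$. All limits of $v_\rho$ at $0$ and at $\infty$ are thus covered by Step 2. By nondegeneracy, $v=0$ for $\vartheta\ge3\pi/5$ and large $|X|$.

The function $\psi=X\cdot Dv-3v$, extended by zero outside $H$, is continuous. It is harmonic where it is nonzero, and it is $O(|X|^3)$. We claim that it does not change sign.

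We use Carleman's inequality [20, Chap. III]. If a nonconstant, nonnegative, continuous subharmonic function in the plane is positive on a part of $\partial B_\rho$ of angular measure $\theta(\rho)<2\pi$ for $\rho\ge R_0$, then the logarithm of its maximum on $B_{2R}$ is at least

$$\pi\int_{R_0}^R\frac{d\rho}{\rho\,\theta(\rho)}-C.$$

If both $[\psi]_+$ and $[\psi]_-$ were nonzero, their angular measures would satisfy $\theta_++\theta_-\le3\pi/5$ for large $\rho$. Then $\pi/\theta_++\pi/\theta_-\ge20/3>6$, which contradicts cubic growth.

Hence $v_\rho$ is monotone in $\rho$. The function $v$ lies below one of its two homogeneous limits, and (7.1) follows.

*Step 4: conclusion.* Along subsequences, the points $(\pm r,f^-(\pm r))/r$ tend to opposite nonzero points of $\partial H$. By (7.1) and compactness, $\beta_+(s,f^-(s))/|s|$ stays away from zero and has opposite signs at $s$ and $-s$. By continuity, its sign is constant on each side of $0$.

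On the side where it is negative, (3.4) excludes edge points, and Lemma 4.1 excludes critical points. On the other side, the limit point has a neighborhood in which $v=0$ and $\ell>0$. By (4.1) and compactness, $u\le0$ in a disc of radius $c|s|$ about $(s,f^-(s))$. Thus $j(s)\ge c|s|$. □

*End of the proof of Theorem 2.1.* By Propositions 6.3 and 7.1, a critical point is either isolated in the critical set or interior to it. The nonisolated critical points thus form an open and closed subset of $\Gamma$. Every endpoint in $\Gamma$ of a component of $\{j>0\}$ is critical. This proves ii).

Lemma 4.1 gives $\lambda_\pm\ge0$. Proposition 7.1 and part i) give the degenerate case of iii).

In the other case, Proposition 4.2 shows that the graphs of $f^\pm$ have a common tangent. Its slope $f_0'$ is finite by Lemma 4.1. The point $(s,f^-(s))$ has abscissa $x$ with $|x|\sim(1+f_0'^{\,2})^{1/2}\sigma$. Since $g_+'\to0$, we also have $j(s)\sim(1+f_0'^{\,2})^{1/2}h(x)$. Proposition 6.4, after changing $x$ into $-x$ if necessary, completes the proof. □

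Corollary 2.2 follows from ii) and Lemma 3.1, since the Cantor part of $Df$ does not charge curves of finite length.

## 8. Examples

The first example shows that analyticity of the datum cannot be replaced by smoothness.

**PROPOSITION 8.1.** *Assume* (H1) *and* (H2)*. Let $\Gamma\subset\Omega$ be a closed analytic curve, and let $\mathcal O\subset\Gamma$ be relatively open. There is a datum $p$, of class $C^\infty$ up to $\Gamma$ on each side and with $p^+>p^-$, whose minimizer has jump set exactly $\mathcal O$.*

*Proof.* Choose a smooth $g\ge0$ on $\Gamma$ with $\{g>0\}=\mathcal O$. Consider the two equations (3.2) for constant data $p^\pm=\pm K$, with $K$ so large that $\pm\beta_\pm>0$ on $t=\pm g(s)$.

The Cauchy problems $u=Du=0$ on $t=\pm g$ have formal power series solutions in $t\mp g$. Borel's lemma gives smooth functions $u_\pm$ that solve the equations up to errors vanishing to infinite order on these curves. Their leading terms are $\pm c_\pm(s)(t\mp g)^2$ with $c_\pm>0$.

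Define $f$ near $\Gamma$ by $d=u_\pm(s,f)$ and $\pm f>g$, for $\pm d>0$. Extend it smoothly to $\Omega\setminus\Gamma$, constant near $\partial\Omega$. Then $f\in BV(\Omega)$ and $f^\pm=\pm g$.

The field $\xi=\phi'(|Df|)Df/|Df|$ is continuous and equals $n$ on $\Gamma$. Put $p=f-\lambda^{-1}\operatorname{div}\xi$. On each side, $p\mp K$ is a smooth function of $(s,|d|^{1/2})$ vanishing to infinite order at $d=0$. It is therefore smooth in $(s,d)$.

For every $v\in BV(\Omega)$,

$$\int\phi(|Dv|)\ge-\int v\operatorname{div}\xi-\int\phi^*(|\xi|),$$

where $\phi^*$ is the convex conjugate, with equality for $v=f$. Hence $f$ minimizes (2.1). □

The second example shows that the logarithmic law occurs.

**PROPOSITION 8.2.** *Let $\phi(t)=\sqrt{1+t^2}$, $\lambda=1$, $\Omega=(0,120)\times(-2,2)$, and*

$$p(s,d)=8e^{s-118}\operatorname{sign}d.$$

*Then the jump set of $f$ is $(s_0,120)\times\{0\}$ for some $s_0\in(0,120)$, and* (2.2) *holds at $s_0$:*

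$$j(s_0+\sigma)\sim\frac{2\pi\sigma}{\log(1/\sigma)}.$$

*Proof.* By uniqueness, $f$ is odd in $d$. On the upper half $Q$ of $\Omega$, it minimizes the energy (2.1) on $Q$ plus $\int_{\{d=0\}}|f|$. Taking absolute values does not increase this energy, and neither does monotone rearrangement in $s$ [11]. Hence $f$ is nonnegative and nondecreasing in $s$ on $Q$.

If $f^+>0$ everywhere, variation by constants gives $\int_Q(p-f)=120$. This is impossible, because $\int_Qp<16e^2<120$.

Let $B\subset\mathbb R^3$ be the ball with center $(119,\frac12,1)$ and radius $\frac12$. Adding $B$ to $\mathcal E$ increases the perimeter by at most $6|B\setminus\mathcal E|$, while $p-t>6$ in $B$. By (3.1), $B\subset\mathcal E$, so $f^+(119)\ge1$. This gives the endpoint $s_0$. At that point $\lambda_+=\lambda_->0$ and $f_0'=0$.

Near the corresponding critical point, $-u_s\ge0$ in $\Omega_+$, and $\mathcal L(-u_s)<0$ by (3.5). If $j=O(\sigma^2)$, then $\Omega_+$ contains a disc tangent at this point. Hopf's lemma gives $-u_s(s_0,t)\ge ct$, contrary to Proposition 4.2. Only (2.2) remains. □

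## Appendix A

We record the transmission estimate used in sections 3 and 4.

**LEMMA A.1.** *Let $v\in W^{2,k}(B_1)$ for all finite $k$, with $|Dv(0)|=1$. Suppose that, for some $c\in\mathbb R$,*

$$a^{ij}v_{ij}=b_+\chi_{\{v>c\}}+b_-\chi_{\{v<c\}}\quad\text{a.e.}$$

*Let $K$ bound the ellipticity constants and the $C^{0,1/2}$ norms of $a^{ij}$, $b_\pm$, and $Dv$. Then there are $\delta,C>0$, depending only on $K$, such that $D^2v$ has $C^{0,1/2}$ norm at most $C$ on each set $B_\delta\cap\{\pm(v-c)>0\}$.*

*Proof.* Rotate so that $Dv(0)=(0,1)$, and use $(x,v)$ as coordinates. The inverse function $y=\psi(x,v)$ solves $\tilde a^{ij}\psi_{ij}=-\psi_vb_\pm$. The coefficients are uniformly elliptic and $C^{0,1/2}$ across the line $v=c$. The right-hand side is $C^{0,1/2}$ on each side of this line.

Folding along the line gives two equations coupled by the continuity of $\psi$ and $\psi_v$. These boundary conditions are complementing. The Schauder estimates of [1], or interior estimates when the line is far away, give the result. □

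## Appendix B

Theorem 2.1 also covers certain blurs. Let $R=\rho I+S$, where $\rho>0$ and $S$ is an integral operator whose kernel is analytic near $\overline\Omega\times\overline\Omega$. An example is a convex combination of the identity and a Gaussian blur. Let $f$ minimize

$$\int_\Omega\phi(|Df|)+\frac\lambda2\int_\Omega(Rf-p)^2.$$

We have $R^*(Rf-p)=\rho^2(f-\tilde p)$, where

$$\tilde p=\rho^{-1}(p-Sf)-\rho^{-2}S^*(Rf-p).$$

Comparing the optimality conditions shows that $f$ minimizes (2.1) with weight $\lambda\rho^2$ and datum $\tilde p$. Since $\tilde p-p/\rho$ is bounded and analytic, $\tilde p$ satisfies (H3) whenever $p$ does. The theorem therefore applies with this weight and this datum. The purely smoothing case $\rho=0$ is not covered.

## REFERENCES

[1] S. Agmon, A. Douglis, and L. Nirenberg, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II*, Comm. Pure Appl. Math., 17 (1964), pp. 35–92.

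[2] F. J. Almgren, R. Schoen, and L. Simon, *Regularity and singularity estimates on hypersurfaces minimizing parametric elliptic variational integrals*, Acta Math., 139 (1977), pp. 217–265.

[3] G. Aubert and L. Vese, *A variational method in image recovery*, SIAM J. Numer. Anal., 34 (1997), pp. 1948–1979.

[4] E. Bombieri, *Regularity theory for almost minimal currents*, Arch. Rational Mech. Anal., 78 (1982), pp. 99–130.

[5] V. Caselles, A. Chambolle, and M. Novaga, *The discontinuity set of solutions of the TV denoising problem and some extensions*, Multiscale Model. Simul., 6 (2007), pp. 879–894.

[6] A. Chambolle and M. Łasica, *Inclusion and estimates for the jumps of minimizers in variational denoising*, arXiv:2312.01900.

[7] G. De Philippis, L. Spolaor, and B. Velichkov, *(Quasi-)conformal methods in two-dimensional free boundary problems*, arXiv:2110.14075.

[8] L. Ferreri, L. Spolaor, and B. Velichkov, *Fine structure of the two-phase Bernoulli free boundaries in 2D*, arXiv:2604.23843.

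[9] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 1983.

[10] E. Giusti, *Minimal Surfaces and Functions of Bounded Variation*, Birkhäuser, Boston, 1984.

[11] B. Kawohl, *Rearrangements and Convexity of Level Sets in PDE*, Lecture Notes in Math. 1150, Springer, Berlin, 1985.

[12] H. Lewy, *Neuer Beweis des analytischen Charakters der Lösungen elliptischer Differentialgleichungen*, Math. Ann., 101 (1929), pp. 609–619.

[13] H. Lewy, *On the reflection laws of second order differential equations in two independent variables*, Bull. Amer. Math. Soc., 65 (1959), pp. 37–58.

[14] H. Lewy, *On the coincidence set in variational inequalities*, J. Differential Geom., 6 (1972), pp. 497–501.

[15] U. Massari, *Esistenza e regolarità delle ipersuperfici di curvatura media assegnata in $\mathbb R^n$*, Arch. Rational Mech. Anal., 55 (1974), pp. 357–382.

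[16] M. Sakai, *Regularity of a boundary having a Schwarz function*, Acta Math., 166 (1991), pp. 263–297.

[17] H. Shahgholian, N. Uraltseva, and G. S. Weiss, *The two-phase membrane problem: regularity of the free boundaries in higher dimensions*, Int. Math. Res. Not. (2007), rnm026.

[18] H. Shahgholian and G. S. Weiss, *The two-phase membrane problem: an intersection-comparison approach to the regularity at branch points*, Adv. Math., 205 (2006), pp. 487–503.

[19] L. Simon, *Boundary regularity for solutions of the non-parametric least area problem*, Ann. of Math., 103 (1976), pp. 429–455.

[20] M. Tsuji, *Potential Theory in Modern Function Theory*, Maruzen, Tokyo, 1959.

[21] T. Valkonen, *The jump set under geometric regularization. Part 1: Basic technique and first-order denoising*, SIAM J. Math. Anal., 47 (2015), pp. 2587–2629.

[22] G. S. Weiss, *A homogeneity improvement approach to the obstacle problem*, Invent. Math., 138 (1999), pp. 23–50.
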